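\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{corollary}{Corollary}

\def\X{{\bf X}}
\def\bx{{\bf x}}
\def\by{{\bf y}}
\def\bv{{\bf v}}
\def\bZ{{\bf Z}}
\def\bD{{\bf D}}
\def\bo{{\bf o}}
\def\be{{\bf e}}
\def\bb{{\bf b}}
\def\bc{{\bf c}}
\newcommand{\tx}{\widetilde{\bx}}
\newcommand{\tX}{\widetilde{\X}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\hS}{\widehat{\mathcal{S}}}

\begin{document}

\title{The Price of Knockoffs: Optimal Knockoff Generators\\
for Feature Selection in the Cox Model}
\author{Claude}
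\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The power theory of knockoffs for the Cox model assumes that the covariates remain well conditioned after their knockoffs are appended. We determine what can be achieved when only the law of the covariates is assumed to be regular. With $n$ subjects and $p$ covariates whose log-density has a Lipschitz gradient, the smallest coefficient that knockoffs can detect is, in the worst case and up to logarithmic factors, $\min(n,p)^{1/4}n^{-1/2}$. For $p\geq n$ this is $n^{-1/4}$, although a rule without knockoffs controls the false discovery rate (FDR) and attains $n^{-1/2}$. For the upper bound we give two generators that apply to every such law, use one gradient evaluation per subject, and have finite-sample FDR bounds for all knockoff statistics. The first is a single step of the Langevin algorithm. For the lower bound we construct a log-concave law, with condition number arbitrarily close to one, on which every generator that keeps the FDR away from one for all statistics must nearly copy the covariates. We do not assume that the generator is exchangeable. Exact knockoffs can be worse still: to detect coefficients of constant size they can require nearly $\sqrt p$ subjects, whereas $n\gg\log p$ suffices for the Langevin generator.
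\end{abstract}

\textit{Running title}: The Price of Knockoffs

\section{Introduction}\label{sec:intro}

In survival studies with many covariates, the Cox model \citep{cox} is often used to decide which of them affect the hazard. A useful selection rule should keep the false discovery rate (FDR) of \cite{bh} under control and should also find weak effects. The knockoff filter \citep{bc15,candes} meets the first requirement in finite samples by comparing each covariate with a synthetic copy. Its guarantee holds whatever statistic is used for the comparison and whatever the regression coefficients are.

The second requirement depends on how different the copies can be made from the originals. \cite{lyz} introduced CoxKnockoff and proved that its power tends to one for coefficients slightly larger than $\{\log(np)/n\}^{1/2}$. Their theorem assumes a compatibility condition on the $2p$ original and knockoff variables together. In effect, it assumes that good knockoffs exist and have been found. For well-conditioned Gaussian covariates they do exist, and much is known about their power \citep{rank,wj,weinstein}. The known Gaussian failures come from a poor choice of knockoffs \citep{sj} or from an unfavorable covariance matrix \citep{lf}.

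Much less is known for other laws. \cite{bates} describe all exact knockoff distributions, but show that a sampler which only queries the density needs a number of queries exponential in the number of coordinates it changes. Mixtures of product laws have simple exact knockoffs and can be used as approximations \citep{dreassi}. Knockoffs that match two moments control the FDR asymptotically for certain statistics \citep{fglx}, but can fail badly in other settings \citep{romano}. \cite{bcs} bound the FDR in terms of the error of an approximate construction. These results leave a basic question open. If the law of the covariates is known, smooth and well conditioned, are there valid knockoffs with good power?

In this paper, we answer this question up to logarithmic factors. Over laws whose log-density has a Lipschitz gradient, the critical coefficient size for knockoffs is
\begin{equation}\label{eq:rate}
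\frac{(n\wedge p)^{1/4}}{\sqrt n},\qquad n\wedge p=\min(n,p).
\end{equation}
We attain \eqref{eq:rate} with two explicit generators. They need no graphical structure, log-concavity or normalizing constant, and the power result needs no sparsity or compatibility condition. We then show that no valid generator, combined with any statistic, improves on \eqref{eq:rate}, even for log-concave laws with nearly constant Hessian. Validity here means only that the FDR is bounded away from one for all statistics. The factor $(n\wedge p)^{1/4}$ is a cost of using knockoffs, because a simple rule with finite-sample FDR control avoids it.

Section~\ref{sec:method} describes the model and the procedure. Section~\ref{sec:theory} states the FDR bounds, the power bound and the converse. Section~\ref{sec:conc} discusses their scope. Proofs are in the Supporting Information.

\section{Controlled feature selection in the Cox model}\label{sec:method}

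\subsection{Model Setting}

Let $\bx=(X_1,\ldots,X_p)^\top$ have a known law $P$. Given $\bx$, the survival time $T$ has hazard $h_0(t)\exp(\bbeta_0^\top\bx)$ and is independent of the censoring time $U\in[0,\infty]$. Write $\Lambda_0(t)=\int_0^th_0$, $Y=T\wedge U$ and $\delta=I(T\leq U)$. We observe $n$ independent copies $(\bx_i,Y_i,\delta_i)$, and $\X=(X_{ij})$ denotes the $n\times p$ covariate matrix. Let $\cS_0$ be the support of $\bbeta_0$ and $s_0=|\cS_0|$. For a selected set $\hS$,
\[
\mathrm{FDR}=\E\frac{|\hS\setminus\cS_0|}{|\hS|\vee1},\qquad
\mathrm{power}=\E\frac{|\hS\cap\cS_0|}{s_0}.
\]
The Euclidean norm is $\|\cdot\|$, and $\be_j$ is the $j$th coordinate vector.

\subsection{Knockoff Generators}

\begin{definition}
A \emph{generator} is a list of $n$ Markov kernels on $\R^p$, which may depend on $n$ and $P$. The $i$th kernel produces $\tx_i$ from $\bx_i$ with fresh randomness, and $\tX$ is the matrix with rows $\tx_i^\top$. The generator is \emph{exact} if the law of $[\X,\tX]$ is unchanged by swapping the $j$th columns of $\X$ and $\tX$, for every $j$.
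\end{definition}

Exact generators give the model-X knockoffs of \cite{candes}. A \emph{knockoff statistic} is a measurable function $W=(W_1,\ldots,W_p)$ of $[\X,\tX]$ and the responses, such that swapping the $j$th columns changes the sign of $W_j$ and leaves the other entries unchanged. For a target level $q\in(0,1)$, the knockoff+ filter selects
\begin{equation}\label{eq:filter}
\hS=\{j:W_j\geq\tau\},\qquad
\tau=\min\Big\{t\in\{|W_1|,\ldots,|W_p|\}\setminus\{0\}:
\frac{1+|\{j:W_j\leq-t\}|}{|\{j:W_j\geq t\}|\vee1}\leq q\Big\},
\end{equation}
where $\min\emptyset=\infty$.

\subsection{Our Methodology}\label{sec:proc}

Suppose that $P$ has a density proportional to $e^{-V}$. Fix a step size $s>0$ and a time $t_0>0$, and let $n_1=\lfloor n/2\rfloor$.

{\bf Step 1. Construct knockoff variables.} For $i\leq n_1$ set $\tx_i=\bx_i$, as in the data recycling of \cite{bc19}. To the other rows apply one of the following two kernels, in which $\bZ\sim N(0,I_p)$.

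The \emph{Langevin generator} takes one step of the unadjusted Langevin algorithm \citep{rt}:
\begin{equation}\label{eq:lang}
\tx=\bx-s\nabla V(\bx)+\sqrt{2s}\,\bZ .
\end{equation}

The \emph{corrected generator} draws $\by=\bx+\sqrt s\,\bZ$ and sets
\[
\Gamma_\by=N(\by-s\nabla V(\by),sI_p),\qquad
R_\by(\bv)=V(\bv)-V(\by)-\nabla V(\by)^\top(\bv-\by).
\]
It then draws $\bx'$ and $\bx''$ independently from $\Gamma_\by$. With probability
\begin{equation}\label{eq:acc}
\min\big[1,\tfrac12\exp\{R_\by(\bx)-R_\by(\bx'')\}\big]
\end{equation}
it returns $\tx=\bx'$, and otherwise it returns $\tx=\bx$. The auxiliary point $\by$ and the comparison with a Gaussian law are borrowed from proximal sampling \citep{lst,fyc}. Here rejection is used in the opposite direction, to thin the observed $\bx$ into an almost exact draw from a product law.

{\bf Step 2. Calculate statistics.} Let $\psi_i=\delta_iI(Y_i\leq t_0)$ and
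\begin{equation}\label{eq:W}
A_j=\frac1{n_1}\sum_{i\leq n_1}\psi_i\,\partial_jV\Big(\frac{\bx_i+\tx_i}2\Big),\qquad
B_j=\sum_{i>n_1}\psi_i(X_{ij}-\widetilde X_{ij}),\qquad
W_j=A_j\,\mathrm{sign}(B_j),
\end{equation}
with $\mathrm{sign}(0)=0$. This is a knockoff statistic. The factor $A_j$ is an average derivative estimator \citep{stoker}. It ranks the covariates and estimates the directions of their effects, which are then checked against the knockoffs by $B_j$.

{\bf Step 3. Select covariates.} Apply the filter \eqref{eq:filter}.

\section{Theoretical Properties}\label{sec:theory}

We first bound the FDR of the two generators. We then give their power and show that it cannot be improved.

\subsection{FDR Control}

\begin{condition}\label{c:cens}
The conditional law of $U$ given $\bx$ depends only on $(X_j)_{j\in\cS_0}$.
\end{condition}

\begin{condition}\label{c:smooth}
$P$ has a density proportional to $e^{-V}$ on $\R^p$, and $\nabla V$ is $L$-Lipschitz.
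\end{condition}

Condition~\ref{c:cens} is the censoring assumption of \cite{lyz}, in conditional form. Condition~\ref{c:smooth} allows dense dependence and many modes. For $N(0,\Sigma)$ it holds with $L=1/\lambda_{\min}(\Sigma)$.

\begin{definition}
Fix $P$ and $q$. A generator is \emph{$\bar q$-valid} if the filter \eqref{eq:filter} has $\mathrm{FDR}\leq\bar q$ for every knockoff statistic and every Cox model satisfying Condition~\ref{c:cens}.
\end{definition}

Exact generators are $q$-valid.

\begin{theorem}\label{t:fdr}
There is a universal constant $c_0\in(0,1)$ with the following property. Assume Condition~\ref{c:smooth}, let $\epsilon\in(0,1)$, and put $\omega=2\log(3np/\epsilon)$.
\begin{enumerate}
\item[(a)] The Langevin generator is $(q+\epsilon)$-valid if $Ls\leq c_0\epsilon/(\sqrt{n\omega}+\omega)$. This remains true if $\nabla V$ in \eqref{eq:lang} is replaced by any fixed $L$-Lipschitz field $\bb$ such that $\E\exp[\{b_j(\bx)-\partial_jV(\bx)\}^2/(L^2s)]\leq2$ for all $j$.
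\item[(b)] The corrected generator is $(q+\epsilon)$-valid if $Ls\leq c_0/(\sqrt{p\omega}+\omega)$.
\end{enumerate}
\end{theorem}

Theorem~\ref{t:fdr} holds for all $n$ and $p$, and running the filter at level $q-\epsilon$ gives $\mathrm{FDR}\leq q$. Its proof uses only the fact that the law of the response depends on $\bx$ through $(X_j)_{j\in\cS_0}$, so it applies to any regression model. In part (a) the dimension enters only through $\log p$. The reason is that the filter needs each single swap to be nearly undetectable, even if swapping many columns at once is easy to detect. Part (a) also allows the gradient to be estimated from separate data, with a coordinatewise error of order $(n\omega)^{-1/4}$ at the largest step size when $\omega\leq n$.

\subsection{Power Analysis}

In the next theorem $q$ is fixed, $n\to\infty$, and all other quantities may depend on $n$.

\begin{condition}\label{c:info}
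$U$ is independent of $(\bx,T)$, and $\gamma=\E(\Lambda e^{-\Lambda})$ is bounded away from zero, where $\Lambda=\Lambda_0(U\wedge t_0)\exp(\bbeta_0^\top\bx)$.
\end{condition}

The requirement on $\gamma$ holds if $\Lambda_0(t_0)$ and $\PP(U\geq t_0)$ are fixed positive numbers and $\bbeta_0^\top\bx$ is bounded in probability.

\begin{theorem}\label{t:power}
Assume Conditions~\ref{c:smooth} and~\ref{c:info}. Let $\beta_{\min}=\min_{j\in\cS_0}|\beta_{0j}|$, and let $\kappa_n\to\infty$ arbitrarily slowly.
\begin{enumerate}
\item[(a)] Use either generator with a step size allowed by Theorem~\ref{t:fdr}. If $s_0\geq1/q$ and $\beta_{\min}\geq\kappa_n(ns)^{-1/2}$, then the power of the procedure in Section~\ref{sec:proc} tends to one.
\item[(b)] The rule that selects $j$ when $|n^{-1}\sum_{i=1}^n\psi_i\partial_jV(\bx_i)|\geq\{2L\log(2p/q)/n\}^{1/2}$ has $\mathrm{FDR}\leq q$, for which Conditions~\ref{c:cens} and~\ref{c:smooth} suffice. Its power tends to one if $\beta_{\min}\geq\kappa_n\{L\log(np)/n\}^{1/2}$.
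\end{enumerate}
\end{theorem}

The assumption $s_0\geq1/q$ reflects the fact that a nonempty knockoff+ selection has at least $1/q$ elements. Fix $L$ and $\epsilon$. Use the Langevin generator when $p\geq n$ and the corrected generator when $p<n$, each with its largest step size. Then the power tends to one once
\begin{equation}\label{eq:upper}
\beta_{\min}\gg\frac{\{(n\wedge p)\log(np)\}^{1/4}+\log^{1/2}(np)}{\sqrt n}.
\end{equation}
This is polynomially larger than the signal needed in part (b). We show next that the loss is unavoidable.

\subsection{Optimality}

\begin{theorem}\label{t:lower}
Fix $\eta\in(0,1/2]$ and $q,\bar q\in(0,1)$, and let $m=\lceil1/q\rceil$. There is a constant $C_0=C_0(\eta,q,\bar q)$ for which the following holds. Let $n,p\geq3$, and put
\[
r=n\wedge p,\qquad \rho=C_0\,r^{-1/2}\log^4r .
\]
There is a centered law $P^*$ with density proportional to $e^{-V}$, where
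\[
(1-\eta)I_p\preceq\nabla^2V\preceq(1+\eta)I_p\quad\text{on }\R^p,
\]
such that every $\bar q$-valid generator for $P^*$ has a set $\cJ$ of at least $p/2$ indices with
\begin{equation}\label{eq:sep}
\frac1n\sum_{i=1}^n\E\big[(X_{ij}-\widetilde X_{ij})^2\wedge\log^2r\big]\leq\rho,\qquad j\in\cJ .
\end{equation}
Moreover, for every knockoff statistic, every baseline hazard, every censoring time independent of $(\bx,T)$, and every $\bbeta_0$ with $\cS_0\subset\cJ$,
\begin{align}
\PP(\hS\neq\emptyset)&\leq\bar q+\|\bbeta_0\|_1\sqrt{n\rho},\label{eq:low1}\\
\mathrm{power}&\leq1-\frac{1-\bar q}m+\|\bbeta_0\|_\infty\sqrt{n\rho}\qquad\text{if }s_0\geq m.\label{eq:low2}
\end{align}
If only exact generators are considered, the same statements hold with $\bar q=q$ and $r=p$, for a law $P^*$ that does not depend on $n$.
\end{theorem}

By \eqref{eq:low2}, at any sparsity $m\leq s_0\leq p/2$, the power cannot tend to one uniformly over supports when the coefficients are $o\{r^{1/4}/(\sqrt n\log^2r)\}$. By \eqref{eq:low1}, if also $s_0$ is bounded, then with probability at least $1-\bar q-o(1)$ nothing is selected. The law $P^*$ satisfies Condition~\ref{c:smooth} with $L=1+\eta$. It also satisfies Condition~\ref{c:info} when, for example, $\|\bbeta_0\|$ is bounded, $h_0=1$, $t_0=1$ and there is no censoring. Thus Theorem~\ref{t:lower} matches \eqref{eq:upper} up to logarithmic factors, which establishes \eqref{eq:rate}.

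The last assertion of the theorem separates exact from approximate knockoffs. Take a fixed number $s_0\geq m$ of coefficients of fixed size. In the worst case, every exact generator has power at most $q+o(1)$ as long as $n=o(\sqrt p/\log^4p)$. On the same law, the Langevin generator has power tending to one as soon as $n/\log p\to\infty$.

\begin{corollary}\label{cor}
Take any exact generator for the law in the last assertion of Theorem~\ref{t:lower}, and let $\emptyset\neq\cS_0\subset\cJ$. Let $\mathcal I$ be $n^{-1}$ times the negative Hessian of the log partial likelihood for $[\X,\tX]$, evaluated at the true coefficient vector $(\bbeta_0^\top,0^\top)^\top$. Then the compatibility factor
\[
\kappa^2=\inf\big\{s_0\bv^\top\mathcal I\bv/\|\bv_{\cS_0}\|_1^2:\ 0\neq\bv\in\R^{2p},\ \|\bv_{\cS_0^c}\|_1\leq2\|\bv_{\cS_0}\|_1\big\}
\]
satisfies $\E\kappa^2=O(p^{-1/2}\log^4p)$.
\end{corollary}

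Hence the assumption $1/\kappa=O_p(1)$ of \cite{lyz} can fail for every choice of exact knockoffs, even when the covariates are sub-Gaussian and almost perfectly conditioned.

The law $P^*$ is a Gaussian law modulated by small, rapid cosine waves in generic orthogonal directions. \cite{chewi} used a cosine perturbation of this kind, along the coordinate axes, to limit the step size of the Metropolis-adjusted Langevin algorithm. In our setting, randomly swapping coordinates with a distant knockoff erases the waves. Since the waves are present in $P^*$, either the knockoffs are close to the covariates or the swaps can be detected. Detectable swaps can in turn be converted into false discoveries.

\section{Conclusions}\label{sec:conc}

Every covariate law with a Lipschitz log-density gradient has cheap knockoffs with a finite-sample FDR bound. In the worst case, knockoffs behave as if the sample size were $n/\sqrt{n\wedge p}$, and no valid generator avoids this loss. The powers of the logarithms in our upper and lower bounds do not match, and we have not tried to optimize the constants.

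The converse concerns the usual promise of the knockoff framework, namely validity for all statistics and all coefficient vectors. It does not rule out better rates for a generator that is valid only with a particular statistic, as in \cite{fglx}, or for special laws such as the Gaussian. It also does not cover approximate generators that couple different subjects. For exact generators we have proved only a lower bound, and their optimal rate remains open.

\newpage
\begin{center}{\bf\Large Supporting Information}\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\section*{Appendix S1: Proofs of Theorems~\ref{t:fdr} and~\ref{t:power}}

For $G\subset\{1,\ldots,p\}$, a superscript $G$ denotes the result of swapping the original and knockoff coordinates in $G$. We use it for points and for laws. In this appendix $c$ and $C$ are positive universal constants. Replacing $\bx$, $s$ and $\bbeta_0$ by $\sqrt L\bx$, $Ls$ and $\bbeta_0/\sqrt L$, we assume that $L=1$, and hence $s\leq1$.

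We begin with three lemmas. The first is known \citep[see][]{ac}, and the second is the leave-one-out argument of \cite{bcs}. We include their short proofs.

\begin{lemma}\label{l:score}
Under Condition~\ref{c:smooth}, $\E(e^{\lambda\partial_jV(\bx)}\mid X_k,k\neq j)\leq e^{\lambda^2/2}$ for all $\lambda\in\R$, and $\E e^{a\|\nabla V(\bx)\|^2}\leq(1-2a)^{-p/2}$ for $0\leq a<1/2$.
\end{lemma}

\begin{proof}
Smoothness gives $\bv^\top\nabla V(\bx)-V(\bx)\leq\|\bv\|^2/2-V(\bx-\bv)$. Exponentiate, take $\bv=\lambda\be_j$ and integrate over the $j$th coordinate to get the first claim. Integrating over $\R^p$ instead gives $\E e^{\bv^\top\nabla V(\bx)}\leq e^{\|\bv\|^2/2}$. Averaging over $\bv\sim N(0,2aI_p)$ gives the second claim.
\end{proof}

\begin{lemma}\label{l:loo}
Let $[\X,\tX]$ have any law $Q$ with $dQ=e^{\ell_j}dQ^{\{j\}}$ for each $j$. Suppose that the conditional law of the responses depends only on the columns of $\X$ in $\cS_0$. Then, for every knockoff statistic and every $\alpha\geq0$,
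\[
\mathrm{FDR}\leq qe^\alpha+Q(\max\nolimits_j\ell_j>\alpha).
\]
\end{lemma}

\begin{proof}
Let $\tau_j$ be the threshold \eqref{eq:filter} computed with $|W_j|$ in place of $W_j$, and let
\[
\pi_j=\frac{I(|W_j|\geq\tau_j)}{1+|\{k\neq j:W_k\leq-\tau_j\}|}.
\]
This quantity is invariant under the $j$th swap. If $j\in\hS$, then $\tau_j=\tau$ and $1/|\hS|\leq q\pi_j$. For $j\notin\cS_0$ the swap does not change the conditional law of the responses, so
\[
\E[\pi_jI(W_j>0,\ell_j\leq\alpha)]\leq e^\alpha\E[\pi_jI(W_j<0)].
\]
It remains to show that $\sum_j\pi_jI(W_j<0)\leq1$. Only the indices in $\mathcal A=\{j:W_j\leq-\tau_j\}$ contribute. Take $j,k\in\mathcal A$ with $\tau_j\leq\tau_k$. At $t=\tau_j$, changing the sign of $W_j$ or of $W_k$ gives the same counts in \eqref{eq:filter}, so $\tau_k\leq\tau_j$. All members of $\mathcal A$ therefore have the same threshold, and $\pi_j\leq1/|\mathcal A|$ for each of them.
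\end{proof}

\begin{lemma}\label{l:corr}
Let $Q_1$ be the law of $(\bx,\tx)$ under the corrected generator, with $s$ as in Theorem~\ref{t:fdr}(b). There are a number $\Delta\in[0,e^{-\omega}]$ and a measure $Q_{\rm d}$ on $\{\bx=\tx\}$ such that
\[
Q_1^*=\big\{Q_{\rm d}+\tfrac12\E(\Gamma_\by\otimes\Gamma_\by)\big\}/(1+\Delta)
\]
is a probability law within total variation distance $\Delta$ of $Q_1$. Also, $\E f(\bx)\leq2\E f(\bx')+e^{-\omega}$ for every measurable $f$ with values in $[0,1]$.
\end{lemma}

\begin{proof}
Condition on $\by$. Write $\E_\by$ for integration of $\bx',\bx''$ under $\Gamma_\by$, and put $\Psi=R_\by-\E_\by R_\by(\bx')$. The conditional density of $\bx$ is proportional to $\exp\{-V(\bv)-\|\bv-\by\|^2/(2s)\}$. Its density with respect to $\Gamma_\by$ is therefore $e^{-\Psi}/z$, where $z=\E_\by e^{-\Psi(\bx')}\geq1$. By \eqref{eq:acc}, the accepted part of the law of $(\bx,\tx)$ is $a(\bv)\Gamma_\by(d\bv)\Gamma_\by(d\widetilde\bv)$, with
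\[
a(\bv)=z^{-1}\E_\by\min\{e^{-\Psi(\bv)},\tfrac12e^{-\Psi(\bx'')}\}\leq\tfrac12 .
\]
Let $\lambda=3\omega$. The missing mass $\Delta_\by=\frac12-\E_\by a(\bx')$ satisfies
\[
\Delta_\by\leq\E_\by\big[e^{-\Psi(\bx'')}I\{\Psi(\bx')-\Psi(\bx'')>\log2\}\big]
\leq2^{-\lambda}\,\E_\by e^{\lambda\Psi(\bx')}\,\E_\by e^{-(\lambda+1)\Psi(\bx')}=:\bar\Delta_\by .
\]

We use the inequality $\E e^{F(\bZ)-\E F(\bZ)}\leq\E e^{\pi^2\|\nabla F(\bZ)\|^2/8}$ for a standard Gaussian vector $\bZ$ \citep{pisier}. Write $\bx'=\by-s\nabla V(\by)+\sqrt s\bZ'$. Since $\|\nabla R_\by(\bv)\|\leq\|\bv-\by\|$, the gradient of $\Psi(\bx')$ in $\bZ'$ has norm at most $s(\|\bZ'\|+\|\nabla V(\by)\|)$. As $\lambda s\leq3c_0$ is small,
\[
\bar\Delta_\by\leq2^{-\lambda}\exp\{C\lambda^2s^2(p+\|\nabla V(\by)\|^2)\}.
\]
Now $\|\nabla V(\by)\|\leq\|\nabla V(\bx)\|+\|\bZ\|$, so Lemma~\ref{l:score} gives $\E\bar\Delta_\by\leq2^{-\lambda}e^{C\lambda^2s^2p}\leq e^{-\omega}$ for small $c_0$.

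Let $Q_{\rm d}$ be the rejected part of $Q_1$ and $\Delta=\E\Delta_\by$. Then $(1+\Delta)Q_1^*-Q_1$ is a nonnegative measure of mass $\Delta$, which proves the first claim. The second follows from $z\geq1$ and $\E_\by[e^{-\Psi(\bx')}I\{e^{-\Psi(\bx')}>2\}]\leq\bar\Delta_\by$.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{t:fdr}.}
(a) We treat a general field $\bb$. One transformed row $(\bx,\tx)$ has density proportional to $\exp\{-V(\bx)-\|\tx-\bx+s\bb(\bx)\|^2/(4s)\}$. Fix $j$, and let $\ell$ be the log-ratio of this density at $(\bx,\tx)$ and at $(\bx,\tx)^{\{j\}}$. Put
\[
u=\widetilde X_j-X_j=-sb_j(\bx)+\sqrt{2s}Z_j,\qquad \bv=\bb(\bx+u\be_j)-\bb(\bx).
\]
After the swap, the vector $\tx-\bx+s\bb(\bx)$ has $j$th entry $-u+sb_j(\bx)+sv_j$ and other entries $\sqrt{2s}Z_k+sv_k$. Expanding the squares gives
\begin{equation}\label{eq:llr}
\ell=\{V(\bx+u\be_j)-V(\bx)-ub_j(\bx)\}-\frac{uv_j}2+\frac{sb_j(\bx)v_j}2+\frac{s\|\bv\|^2}4+\sqrt{\frac s2}\sum_{k\neq j}v_kZ_k .
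\end{equation}
The vector $\bv$ depends only on $(\bx,Z_j)$, and $\|\bv\|\leq|u|$. Hence the last sum is at most $|uZ'|$ in absolute value, for a standard normal variable $Z'$. This is the step that removes the dimension. The term in braces is at most $u^2/2+\sqrt s|u\xi|$ in absolute value, where $\xi=\{b_j(\bx)-\partial_jV(\bx)\}/\sqrt s$. Consequently
\[
|\ell|\leq Cs\,\Xi,\qquad \Xi=\{\partial_jV(\bx)\}^2+\xi^2+Z_j^2+Z'^2 .
\]
By Lemma~\ref{l:score}, the assumption on $\bb$ and H\"older's inequality, $\E e^{c\Xi}\leq C$.

Since $\E e^{-\ell}=1$, we have $\E\ell=\E(e^{-\ell}-1+\ell)\leq\E(\ell^2e^{|\ell|})\leq Cs^2$. Thus, for $1\leq\lambda\leq c/s$,
\[
\E e^{\lambda\ell}\leq1+\lambda\E\ell+\lambda^2\E(\ell^2e^{\lambda|\ell|})\leq e^{C\lambda^2s^2}.
\]
The variable $\ell_j$ in Lemma~\ref{l:loo} is a sum of at most $n$ independent copies of $\ell$, because unchanged rows contribute zero. Take $\alpha=\epsilon/3$ and $\lambda=2\omega/\alpha$. For small $c_0$,
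\[
\PP(\ell_j>\alpha)\leq\exp(Cn\lambda^2s^2-2\omega)\leq e^{-\omega}.
\]
Lemma~\ref{l:loo} now gives $\mathrm{FDR}\leq qe^{\epsilon/3}+pe^{-\omega}\leq q+\epsilon$.

(b) The law $Q_1^*$ in Lemma~\ref{l:corr} is invariant under all swaps, because $\Gamma_\by$ is a product law. Replace the law of each transformed row by $Q_1^*$, keeping the conditional law of the response given $\bx$. After this replacement, Lemma~\ref{l:loo} with $\alpha=0$ gives $\mathrm{FDR}\leq q$. The replacement changes the law of the data by at most $ne^{-\omega}\leq\epsilon/n$ in total variation. \qed

\medskip
\noindent{\bf Proof of Theorem~\ref{t:power}.}
We have $\E(\psi\mid\bx)=g(\bbeta_0^\top\bx)$, where $g(z)=1-\E\exp\{-\Lambda_0(U\wedge t_0)e^z\}$. This function satisfies $0\leq g'\leq1$ and $\E g'(\bbeta_0^\top\bx)=\gamma$. Integration by parts gives
\begin{equation}\label{eq:stein}
\E\{\psi\,\partial_jV(\bx)\}=\gamma\beta_{0j}.
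\end{equation}
By Lemma~\ref{l:score}, $\psi\,\partial_jV(\bx)$ is sub-Gaussian with a universal constant. Hence, with probability tending to one,
\begin{equation}\label{eq:A}
\max_j|A_j-\gamma\beta_{0j}|\leq C\{\log(np)/n\}^{1/2}.
\end{equation}

(a) Since $s\leq1/\omega$, the right side of \eqref{eq:A} is $o(\gamma\beta_{\min})$. On the event \eqref{eq:A} and for large $n$, each $A_j$ with $j\in\cS_0$ has the sign of $\beta_{0j}$ and is larger in magnitude than every $A_k$ with $k\notin\cS_0$.

For the Langevin generator, \eqref{eq:stein} shows that a summand of $B_j$ has mean $s\gamma\beta_{0j}$. Its second moment is at most $3s$. For the corrected generator we may work under $Q_1^*$, at a cost of $o(1)$ in probability. Gaussian integration by parts then gives the mean
\[
\frac{s\beta_{0j}\,\E g'(\bbeta_0^\top\bx')}{2(1+\Delta)},
\]
and the second moment is at most $s$. By Lemma~\ref{l:corr}, $\E g'(\bbeta_0^\top\bx')\geq(\gamma-e^{-\omega})/2$. In both cases Chebyshev's inequality gives $\PP(\beta_{0j}B_j\leq0)\leq C/(\gamma\kappa_n)^2$ for $j\in\cS_0$ and large $n$.

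Let $k$ be the number of $j\in\cS_0$ with $\beta_{0j}B_j\leq0$. Then $k/s_0\to0$ in probability. On \eqref{eq:A}, take $t$ to be the smallest nonzero $|W_j|$ with $j\in\cS_0$. The ratio in \eqref{eq:filter} is at most $(1+k)/(s_0-k)$. This equals $1/s_0\leq q$ if $k=0$, and is at most $2k/(s_0-k)$ otherwise. So, with probability tending to one, $\tau\leq t$ and at least $s_0-k$ relevant covariates are selected.

(b) For $j\notin\cS_0$, the variables $\psi$ and $X_j$ are independent given the other covariates. Lemma~\ref{l:score} gives $\E e^{\lambda\psi\partial_jV(\bx)}\leq e^{\lambda^2/2}$, so $j$ is selected with probability at most $q/p$. This bounds the FDR. The power claim follows from \eqref{eq:A} applied to all $n$ rows. \qed

\section*{Appendix S2: Proofs of Theorem~\ref{t:lower} and Corollary~\ref{cor}}

In this appendix $c$, $C$ and $d_0$ may depend on $\eta$, $q$ and $\bar q$. Write $H^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2$. Lemma~\ref{l:groups} turns FDR control into approximate invariance under swaps of small groups. Lemma~\ref{l:rot} supplies the directions of the cosine waves. Lemma~\ref{l:main} is the main estimate.

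\begin{lemma}\label{l:groups}
Let $Q_i$ be the law of $(\bx_i,\tx_i)$ under a $\bar q$-valid generator. Every set $\cN$ of $m$ indices has a nonempty subset $G$ with
\begin{equation}\label{eq:groups}
\sum_{i=1}^nH^2(Q_i,Q_i^G)\leq2\log\{2^m/(1-\bar q)\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $Q=\bigotimes_iQ_i$, and fix a density $f$ of $Q$ with respect to $\sum_{G\subset\cN}Q^G$. Then $Q^G$ has density $z\mapsto f(z^G)$. Let
\[
\mathcal E=\{z:f(z)>f(z^G)\text{ for all nonempty }G\subset\cN\}.
\]
The sets $\mathcal E^G$, $G\subset\cN$, are disjoint. On $\mathcal E^G$ define $W^\circ_j=-1$ for $j\in G$ and $W_j^\circ=1$ for $j\in\cN\setminus G$. Set all other values of $W^\circ$ to zero. Then $W^\circ$ behaves as a knockoff statistic under swaps inside $\cN$.

To make it invariant under the other swaps, we let the response reveal which of the other columns are original. \cite{bcs} use the response in a similar way. Choose $\bc\in\R^p$ that vanishes on $\cN$ and has the following property: almost surely, every swap outside $\cN$ that changes $[\X,\tX]$ also changes $\X\bc$. By Fubini's theorem, almost every choice of the coordinates outside $\cN$ has this property. Consider the Cox model with $h_0=1$, no censoring and $\bbeta_0=t\bc$. As $t\to\infty$, the vector ${\bf w}=(-t^{-1}\log Y_i)_{i\leq n}$ tends to $\X\bc$ in probability.

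Among the matrices obtained from $[\X,\tX]$ by swaps outside $\cN$, take the one whose first $p$ columns, multiplied by $\bc$, are closest to ${\bf w}$. Let $W$ be $W^\circ$ evaluated at that matrix, and let $W=0$ if the matrix is not unique. This choice is invariant under swaps outside $\cN$ and commutes with swaps inside $\cN$. Hence $W$ is a knockoff statistic.

With probability tending to one as $t\to\infty$, the chosen matrix is $[\X,\tX]$. If it also lies in $\mathcal E$, the filter selects exactly $\cN$, because $1/m\leq q$. All these discoveries are false, so validity forces $Q(\mathcal E)\leq\bar q$. By a union bound, some nonempty $G\subset\cN$ satisfies
\[
\frac{1-\bar q}{2^m}\leq Q\{z:f(z)\leq f(z^G)\}\leq\int\sqrt{dQ\,dQ^G}
=\prod_{i=1}^n\Big\{1-\frac{H^2(Q_i,Q_i^G)}2\Big\}.
\]
This implies \eqref{eq:groups}.
\end{proof}

\begin{lemma}\label{l:rot}
For $d\geq d_0$ there is an orthonormal basis $\bo_1,\ldots,\bo_d$ of $\R^d$ with two properties.
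\begin{enumerate}
\item[(i)] $\max_k\|\bo_k\|_\infty\leq3\sqrt{(\log d)/d}$.
\item[(ii)] If $N\geq\sqrt d$ and $\bv_1,\ldots,\bv_N$ are unit vectors with disjoint supports of size at most $m$, then $\sum_l(\bo_k^\top\bv_l)^2\geq N/(16d)$ for all but at most $\sqrt d$ indices $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take the rows of a Haar-distributed matrix in $SO(d)$. An entry exceeds $t$ in absolute value with probability at most $2e^{-dt^2/2}$, so (i) holds with probability $1-o(1)$.

For (ii), fix the vectors $\bv_l$ and a set $\mathcal K$ of $k_0=\lceil\sqrt d\rceil$ indices. The quantity
\[
\Phi=\Big\{\sum_{k\in\mathcal K}\sum_l(\bo_k^\top\bv_l)^2\Big\}^{1/2}
\]
is a $1$-Lipschitz function of the matrix in Frobenius norm, and $\E\Phi^2=k_0N/d$. Such functions satisfy $\PP(|\Phi-\E\Phi|>t)\leq2e^{-cdt^2}$ \citep[Chapter~5]{meckes}. In particular $\mathrm{var}(\Phi)\leq C/d$. It follows that $\Phi\geq\frac12\sqrt{k_0N/d}$ except with probability $2e^{-ck_0N}$.

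Restrict each $\bv_l$ to a $d^{-1}$-net of the unit sphere on its support. There are at most $e^{C(k_0+N)\log d}$ choices of $\mathcal K$, supports and net points. Since $k_0,N\geq\sqrt d$, a union bound over these choices and over $N\leq d$ has total probability $o(1)$. Passing from the net to arbitrary vectors changes $\Phi$ by at most $\sqrt N/d$. Thus, with probability $1-o(1)$, we have $\Phi^2\geq k_0N/(16d)$ for all choices, which gives (ii).
\end{proof}

For $d\geq d_0$ and this basis, let $P_d$ be the law on $\R^d$ with potential
\begin{equation}\label{eq:hard}
V_d(\bx)=\frac{\|\bx\|^2}2-\eta\sigma^2f(\bx),\qquad
f(\bx)=\sum_{k=1}^d\cos\Big(\frac{\bo_k^\top\bx}\sigma\Big),\qquad
\sigma^2=\frac{\log^2d}{\sqrt d}\leq1 .
\end{equation}
The eigenvalues of $\nabla^2V_d$ are $1+\eta\cos(\bo_k^\top\bx/\sigma)$. So $P_d$ is symmetric and strongly log-concave, and its coordinates are sub-Gaussian with variance proxy at most $2$.

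Under $P_d$, the phases $\phi_k=\bo_k^\top\bx/\sigma$ are independent, identically distributed and symmetric. The number $\mu=\E\cos\phi_k$ satisfies
\begin{equation}\label{eq:mu}
c\sigma^2\leq\mu\leq2\sigma^2 .
\end{equation}
To see this, tilt the law of a standard normal $Z$ by $\exp\{t\cos(Z/\sigma)\}$. At $t=0$ the mean of $\cos(Z/\sigma)$ is $e^{-1/(2\sigma^2)}\in[0,\sigma^2]$, and its variance is $(1-e^{-1/\sigma^2})^2/2$. The derivative of the mean in $t$ is the tilted variance, which therefore lies in $[c,1]$ for $0\leq t\leq1$. Now take $t=\eta\sigma^2$.

\begin{lemma}\label{l:main}
Let $d\geq d_0$, and let $Q$ be any law of $(\bx,\tx)$ with $\bx\sim P_d$. Let $\mathcal G$ be a family of disjoint nonempty subsets of $\{1,\ldots,d\}$, each of size at most $m$. Write $\bD_G$ for the vector that equals $\bx-\tx$ on $G$ and zero elsewhere. Then
\[
\sum_{G\in\mathcal G}\E\big(\|\bD_G\|^2\wedge\log^2d\big)\leq C\sqrt d\,(\log^4d)\,(1+\mathcal H),
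\qquad \mathcal H=\sum_{G\in\mathcal G}H^2(Q,Q^G).
\]
\end{lemma}

\begin{proof}
{\bf Step 1. Batches.} Consider the levels $a=2^{-l}\log d$, $l=1,2,\ldots$, stopping at the first one below $d^{-1/2}$. There are at most $C\log d$ levels. Put
\[
N_a=\lceil128\,d\sigma^2(\log d)/a^2\rceil,\qquad\text{so that}\qquad
N_a\geq\sqrt d,\quad N_aa^2\leq129\,d\sigma^2\log d .
\]
At each level, list the groups with $a<\|\bD_G\|\leq2a$ in a fixed order. Cut the list into \emph{batches} of exactly $N_a$ groups, leaving fewer than $N_a$ groups over. Let $K\leq d$ be the total number of batches. The batches depend only on the norms $\|\bD_G\|$, so they are unchanged by swapping any group in $\mathcal G$. By construction,
\begin{equation}\label{eq:count}
\sum_G\|\bD_G\|^2I(\|\bD_G\|\leq\log d)\leq C\sqrt d\,(\log^3d)(K+\log d).
\end{equation}
Our main task is to bound $\E K$.

For a batch $\mathcal B$ and $\zeta\in\{0,1\}^{\mathcal B}$, let $f_\zeta=f(\bx-\sum_{G\in\mathcal B}\zeta_G\bD_G)$. This is the value of $f$ after the groups with $\zeta_G=1$ have been swapped. Let $\Delta_G(\zeta)$ be $f_\zeta$ with $\zeta_G$ set to $0$, minus $f_\zeta$ with $\zeta_G$ set to $1$. Write $\E_t$ for the average over independent Bernoulli$(t)$ coordinates of $\zeta$. Define
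\[
F_G=\int_0^{1/2}\E_t\Delta_G(\zeta)\,dt\qquad(G\in\mathcal B),
\]
and put $F_G=0$ if $G$ is in no batch. Differentiation of $\E_tf_\zeta$ in $t$, and Jensen's inequality, give
\begin{equation}\label{eq:russo}
\sum_{G\in\mathcal B}F_G=f(\bx)-\E_{1/2}f_\zeta,\qquad
\sum_{G\in\mathcal B}F_G^2\leq\max_\zeta\sum_{G\in\mathcal B}\Delta_G(\zeta)^2 .
\end{equation}
Swapping $G$ replaces $(\bx,\bD_G)$ by $(\bx-\bD_G,-\bD_G)$, and so changes the sign of $F_G$. By the Cauchy--Schwarz inequality,
\[
2\E F_G=\int F_G\,(dQ-dQ^G)\leq2H(Q,Q^G)(\E F_G^2)^{1/2}.
\]
Summing over $G$, we obtain
\begin{equation}\label{eq:cs}
\E\sum_GF_G\leq\mathcal H^{1/2}\Big(\E\sum_GF_G^2\Big)^{1/2}.
\end{equation}

{\bf Step 2. Random swaps in a batch erase the waves.} Take a batch of level $a$, and let $\theta_{kG}=\bo_k^\top\bD_G/\sigma$. By Lemma~\ref{l:rot}(i),
\begin{equation}\label{eq:theta}
\theta_{kG}^2\leq Ca^2(\log d)/(d\sigma^2)\leq1 .
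\end{equation}
By Lemma~\ref{l:rot}(ii), $\sum_{G\in\mathcal B}\theta_{kG}^2\geq N_aa^2/(16d\sigma^2)\geq8\log d$ for all but $\sqrt d$ indices $k$. Since $|\cos(\theta/2)|\leq e^{-\theta^2/8}$ for $|\theta|\leq1$,
\begin{equation}\label{eq:damp}
|\E_{1/2}f_\zeta|\leq\sum_{k=1}^d\prod_{G\in\mathcal B}|\cos(\theta_{kG}/2)|\leq\sqrt d+1\leq d\mu/4 .
\end{equation}
The last inequality uses \eqref{eq:mu} and $d\geq d_0$.

{\bf Step 3. A uniform bound on single swaps.} We claim that, outside a set of $\bx$ of probability $d^{-5}$,
\begin{equation}\label{eq:unif}
\max_\zeta\sum_{G\in\mathcal B}\Delta_G(\zeta)^2\leq Cd\log^5d
\end{equation}
for every possible batch and all possible values of its vectors $\bD_G$. Uniformity is needed because $\tx$ may depend on $\bx$ arbitrarily.

Fix a level $a$ with $N=N_a\leq d$. Fix $\zeta$ and $N$ deterministic vectors $\bD_G$ of norm at most $2a$, with disjoint supports of size at most $m$. Put $\bv=\sum_G\zeta_G\bD_G$ and $\bD_G'=(1-2\zeta_G)\bD_G$. Then $|\Delta_G(\zeta)|=|f(\bx-\bv)-f(\bx-\bv-\bD_G')|$. For a fixed unit vector $(w_G)\in\R^N$,
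\[
S:=\sum_Gw_G\{f(\bx-\bv)-f(\bx-\bv-\bD_G')\}=\mathrm{Re}\sum_{k=1}^dc_ke^{\mathrm i\phi_k},
\]
where the $c_k$ are deterministic and $|c_k|=|\sum_Gw_G\{1-\exp(-\mathrm i\,\bo_k^\top\bD_G'/\sigma)\}|$. We apply $|1-e^{-\mathrm i\theta}-\mathrm i\theta|\leq\theta^2/2$, using orthonormality for the linear term and \eqref{eq:theta} for the remainder. This gives
\[
\|\bc\|\leq\frac1\sigma\Big\|\sum_Gw_G\bD_G'\Big\|+C\sqrt{dN}\,\frac{a^2\log d}{d\sigma^2}
\leq C\,\frac a\sigma\log^{3/2}d .
\]
By \eqref{eq:mu}, $|\E S|\leq\mu\sqrt d\|\bc\|\leq2(\log^2d)\|\bc\|\leq\sqrt N\|\bc\|$. The phases are independent, so Hoeffding's inequality gives $\PP(S>\E S+y\|\bc\|)\leq e^{-y^2/2}$. Take $y^2=2C_1N\log d$, where $C_1$ is chosen below. Outside probability $e^{-C_1N\log d}$,
\[
S\leq C\sqrt{N\log d}\;\frac a\sigma\log^{3/2}d\leq C\sqrt d\log^{5/2}d .
\]

Now let $(w_G)$ range over a $\frac12$-net of the unit sphere, and each $\bD_G$ over a $d^{-3}$-net of the ball of radius $2a$ on its support. Including the supports and $\zeta$, there are at most $e^{C_2N\log d}$ choices, where $C_2$ depends only on $m$. Take $C_1=C_2+6$ and apply a union bound over the choices and the levels. The norm of a vector is at most twice its largest inner product with the $\frac12$-net, so \eqref{eq:unif} holds at the net points. Finally, $f$ is Lipschitz with constant $\sqrt d/\sigma\leq d$. Passing to arbitrary vectors $\bD_G$ therefore changes $(\Delta_G(\zeta))_G$ by at most $2Nd^{-2}\leq1$ in norm. This proves the claim.

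{\bf Step 4. Conclusion.} By Hoeffding's inequality, $\PP\{f(\bx)<d\mu/2\}\leq e^{-d\mu^2/8}\leq d^{-5}$. Outside this event and the event excluded in Step 3, \eqref{eq:russo}, \eqref{eq:damp} and \eqref{eq:unif} give
\[
\sum_GF_G\geq Kd\mu/4,\qquad\sum_GF_G^2\leq CKd\log^5d .
\]
On the excluded events we use $|F_G|\leq d$ and $K\leq d$. Substituting in \eqref{eq:cs} and using \eqref{eq:mu},
\[
c\sqrt d\,(\log^2d)\,\E K\leq1+\mathcal H^{1/2}\{Cd(\log^5d)\,\E K+1\}^{1/2}.
\]
Hence $\E K\leq C(1+\mathcal H\log d)$. By \eqref{eq:count}, this proves the required bound for the groups with $\|\bD_G\|\leq\log d$.

For the remaining groups, $\PP(\|\bx_G\|>\frac12\log d)\leq1/d$ by sub-Gaussianity. Every event $\mathcal A$ satisfies $Q(\mathcal A)\leq2Q^G(\mathcal A)+2H^2(Q,Q^G)$, so $\PP(\|\tx_G\|>\frac12\log d)\leq2/d+2H^2(Q,Q^G)$. Thus $\sum_G\PP(\|\bD_G\|>\log d)\leq3+2\mathcal H$, and these groups contribute at most $(3+2\mathcal H)\log^2d$.
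\end{proof}

\noindent{\bf Proof of Theorem~\ref{t:lower}.}
We first prove \eqref{eq:sep}. If $r<d_0$, take $P^*=N(0,I_p)$. Then \eqref{eq:sep} is trivial for large $C_0$. Otherwise, split the $p$ coordinates into blocks with sizes $d\in[r,2r)$, and let $P^*$ be the product of the laws $P_d$ in \eqref{eq:hard}. Its potential has the required Hessian.

Fix a $\bar q$-valid generator and a block. Apply Lemma~\ref{l:groups} to any $m$ indices of the block, remove the resulting group, and repeat. This produces disjoint groups that satisfy \eqref{eq:groups} and cover all but fewer than $m$ indices of the block. Apply Lemma~\ref{l:main} to the marginal of each $Q_i$ on the block, and call the corresponding sum of squared Hellinger distances $\mathcal H_i$. Marginalization does not increase Hellinger distance, so
\[
\frac1n\sum_{i=1}^n\mathcal H_i\leq\frac{Cd}n\leq2C .
\]
For exact generators we use instead a single block of size $p$ and singleton groups, for which every $\mathcal H_i$ is zero. In both cases, the sum of the left side of \eqref{eq:sep} over the indices of a block is at most $C\sqrt d\log^4d$. Its average over all $p$ indices is therefore at most $Cr^{-1/2}\log^4r$. Markov's inequality gives the set $\cJ$.

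We turn to the power bounds. Let $M_{ij}$ be the median of $X_{ij}$, $\widetilde X_{ij}$ and $0$. It is invariant under swaps, and $|X_{ij}-M_{ij}|\leq|X_{ij}-\widetilde X_{ij}|\wedge|X_{ij}|$. By sub-Gaussianity, $\E\{X_{ij}^2I(|X_{ij}|>\log r)\}\leq C/r$. So, for large $C_0$,
\begin{equation}\label{eq:M}
\frac1n\sum_{i=1}^n\E(X_{ij}-M_{ij})^2\leq2\rho,\qquad j\in\cJ .
\end{equation}

Condition on the censoring times. The response $(Y_i,\delta_i)$ is then a fixed function of $T_i^*=E_i\exp(-\bbeta_0^\top\bx_i)$, where the $E_i$ are standard exponential variables, independent of each other and of $[\X,\tX]$. We may therefore regard $W$ as a function of $[\X,\tX]$ and $(T_i^*)$. For $\cN\subset\cS_0$, define
\[
T_i^\circ=E_i\exp\Big(-\sum_{j\notin\cN}\beta_{0j}X_{ij}\Big),\qquad
T_i'=T_i^\circ\exp\Big(-\sum_{j\in\cN}\beta_{0j}M_{ij}\Big).
\]
The squared Hellinger distance between exponential laws with rates $e^a$ and $e^b$ is $2-2/\cosh\{(a-b)/2\}\leq(a-b)^2/4$. Squared Hellinger distance is subadditive over independent coordinates, and $H$ bounds total variation. We apply these facts given $[\X,\tX]$, and then use \eqref{eq:M} and Minkowski's inequality. The result is that replacing $(T_i^*)$ by $(T_i')$ changes the joint law of the data in total variation by at most
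\begin{equation}\label{eq:tv}
\sqrt{n\rho}\,\sum_{j\in\cN}|\beta_{0j}| .
\end{equation}

Let $W'$ be $W$ evaluated at $(T_i')$. The times $T_i^\circ$ follow an uncensored Cox model in which every index of $\cN$ is null. Since the $M_{ij}$ are invariant under swaps, $W'$ is a knockoff statistic for that model.

Take $\cN=\cS_0$. Then all indices are null for $(T_i^\circ)$, so the FDR of $W'$ equals the probability that it selects anything. This is at most $\bar q$, and \eqref{eq:tv} gives \eqref{eq:low1}.

Next take any $\cN\subset\cS_0$ with $|\cN|=m$, and consider the knockoff statistic with entries $I(j\in\cN)\,\mathrm{sign}(W_j')$. If $W_j'>0$ for all $j\in\cN$, it selects exactly $\cN$, and all these discoveries are false. That event therefore has probability at most $\bar q$. By \eqref{eq:tv}, in the original model,
\[
1-\sum_{j\in\cN}\PP(j\notin\hS)\leq\PP(W_j>0\text{ for all }j\in\cN)\leq\bar q+m\|\bbeta_0\|_\infty\sqrt{n\rho}.
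\]
The average of the left side over all such $\cN$ is $1-m(1-\mathrm{power})$. This gives \eqref{eq:low2}. Both bounds hold for all values of the censoring times, and hence unconditionally. \qed

\medskip
\noindent{\bf Proof of Corollary~\ref{cor}.}
Put $\bv_j=\be_j-\be_{j+p}$. Every signed sum $\sum_{j\in\cS_0}\pm\bv_j$ is admissible in the definition of $\kappa^2$. Averaging over the signs gives $\kappa^2\leq s_0^{-1}\sum_{j\in\cS_0}\bv_j^\top\mathcal I\bv_j$.

Now $n\bv_j^\top\mathcal I\bv_j$ is the sum, over the observed failures, of the weighted variance of $X_{ij}-\widetilde X_{ij}$ in the risk set. Bound each variance by the weighted second moment. At the true coefficient, the weight of a subject is its conditional probability of being the one who fails. Hence
\[
\E(\bv_j^\top\mathcal I\bv_j)\leq\frac1n\sum_{i=1}^n\E\{\delta_i(X_{ij}-\widetilde X_{ij})^2\}.
\]
For an exact generator, $\widetilde X_{ij}$ has the same sub-Gaussian law as $X_{ij}$. Removing the truncation in \eqref{eq:sep} therefore costs $O(1/p)$, and the right side is $O(\rho)$. \qed

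\end{document}
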